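# Sharp regret bounds for bandits whose arms come and go

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adversarial bandits whose set of available arms changes over time, with $N$ arms in total, at most $K$ available at once, and $T$ rounds. For the regret against the best ranking of the arms, the known upper and lower bounds have differed by a factor $\sqrt{\log N}$ since the work of Kleinberg, Niculescu-Mizil and Sharma (2008). We close this gap: the minimax regret is of order $\min\{T,\sqrt{NKT\log N}\}$ for all $2\le K\le N$.

The logarithm is caused by arms that leave and return. For arms that arrive once and later die, we give an efficient algorithm with no logarithmic factor. Suitably tuned, it has regret $O(\sqrt{KT})$ against every arm over its lifetime, however large $N$ is, and $O(\sqrt{nKT})$ against rankings that use $n$ arms. It also has regret $O(\sqrt{(k+1)KT})$ against sequences of arms with $k$ shifts, which removes the logarithm from the bound of Exp3.S even for a fixed set of arms. These rates are optimal. They follow from a single guarantee on intervals, which holds against oblivious adversaries and provably cannot hold against adaptive ones.

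## 1. Introduction

The adversarial multi-armed bandit (Auer et al., 2002) is a basic model of sequential decisions with partial feedback. In each round a learner picks an arm and observes the loss of that arm only. Its *regret* is the excess of its cumulative loss over that of a benchmark. With $K$ fixed arms, and the best arm as benchmark, the minimax regret is of order $\sqrt{KT}$ (Audibert and Bubeck, 2010).

In many applications the arms are not fixed. Articles are published and expire, products go out of stock, and servers fail and restart. In such *sleeping bandit* problems no arm need be available throughout, so the benchmark has to change. One may compare the learner with each arm while that arm is present, or with a ranking, which plays its highest available arm.

In this paper, we determine whether the logarithmic factors in the known bounds are needed. Against rankings they are, and the lower bound must be raised. When arms do not return, they can be removed for both benchmarks.

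**Related work.** Kleinberg et al. (2010) introduced the ranking benchmark. Under full information they proved that the minimax regret is of order $\sqrt{NT\log N}$. Under bandit feedback, with $K=N$, they obtained the bounds $O(N\sqrt{T\log N})$ and $\Omega(N\sqrt T)$. To our knowledge this gap has remained open. Kanade and Steinke (2014) showed that competing with rankings efficiently is at least as hard as learning DNF formulas. Shayestehmanesh et al. (2019) gave efficient optimal algorithms under full information for experts that only die. In that setting, an unknown order of deaths already forces the logarithm.

For the regret against each arm while it is present, Nguyen and Mehta (2024) proved the bounds $O(\sqrt{KT\log N})$ and $O(\sqrt{T\sqrt{KN}})$ under arbitrary availability. The known lower bound is $\Omega(\sqrt{KT})$. For fixed arms and a benchmark with $k\ge1$ shifts, the best upper bound we know of is $O(\sqrt{kKT\log(KT/k)})$ (Auer et al., 2002; Audibert and Bubeck, 2010).

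Our lower bound builds on two existing ideas. Playing in phases and retiring the winner of each phase comes from Kleinberg et al. (2010). Hiding the good policy in one of many groups, each of which is costly to search, comes from lower bounds for bandits with expert advice (Ito, 2024; Cesa-Bianchi et al., 2025; Chase et al., 2025). We realize this structure with rankings, analyze it by a fourth-moment computation, and reuse the arms through a merge sort.

Our algorithm applies the Tsallis weights of Audibert and Bubeck (2010) to a changing pool of arms. Pools with admissions and evictions also appear in learning with bounded memory (Peng and Rubinstein, 2023). An arm has zero weight until it is admitted, and then takes a proportional share from the others, as in Hazan and Seshadhri (2009) and Mourtada and Maillard (2017). The admission test is related to change detection with skipped observations (Banerjee and Veeravalli, 2013) and to the random rechecking of discarded arms (Auer et al., 2019). Those works assume stochastic observations, whereas we analyze the test on arbitrary sequences.

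**Outline.** Section 2 describes the setting and the results, and Section 3 recalls two classical facts. Sections 4 and 5 contain the algorithm and the lower bound. Each starts with an isolated lemma and then applies it to changing sets of arms. The appendices contain the remaining proofs.

## 2. Overview of the results

Let $2\le K\le N$. In round $t=1,\dots,T$, the learner sees a nonempty set $A_t\subseteq\{1,\dots,N\}$ of at most $K$ *awake* arms. It plays an arm $I_t\in A_t$, possibly at random, and observes the loss $\ell_{I_t,t}\in[0,1]$. The arms are *mortal* if the rounds in which each arm is awake form an interval. Arrivals and departures are not announced in advance.

**Assumption 1.** The adversary is oblivious: the sets $A_t$ and the losses $\ell_{i,t}$ are fixed before the game.

**Notations.** Logarithms are natural, and $z_+=\max\{z,0\}$. A sequence of arms $j^T=(j_1,\dots,j_T)$ is *admissible* if $j_t\in A_t$ for all $t$. The regret against it is
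$$R_T(j^T)=\mathbb E\sum_{t=1}^T(\ell_{I_t,t}-\ell_{j_t,t}).$$

We consider three benchmarks.

**(a) Single arms.** The algorithm CreditINF has one parameter $h\ge1$. For every interval $\mathcal I$ and every arm $j$ that is awake throughout $\mathcal I$, it satisfies
$$\mathbb E\sum_{t\in\mathcal I}(\ell_{I_t,t}-\ell_{j,t})\le 61Kh+\frac{2|\mathcal I|}{h}. \tag{1}$$
After tuning $h$, the regret against every mortal arm over its lifetime is at most $23\sqrt{KT}$, with no dependence on $N$.

**(b) Sequences of arms.** Given $k$, a suitable $h$ ensures
$$R_T(j^T)\le 23\sqrt{(k+1)KT} \tag{2}$$
for every admissible sequence with at most $k$ shifts. Availability may be arbitrary here.

**(c) Rankings.** A ranking $\sigma$ is a total order on the arms. It plays the highest arm $\sigma(A_t)$ of $A_t$. The *ranking regret* is the maximum over $\sigma$ of $R_T(\sigma(A_1),\dots,\sigma(A_T))$. Up to universal constants, its minimax value is
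$$
\begin{array}{ll}
\min\{T,\sqrt{NKT\log N}\} & \text{for arbitrary availability},\\[2pt]
\min\{T,\sqrt{NKT}\} & \text{for mortal arms}.
\end{array}\tag{3}
$$

Our two main results are Theorem 4, which proves (1), and Theorem 8, which proves the first line of (3). Appendix B gives the other matching lower bounds and shows that (1) requires Assumption 1.

## 3. Preliminary: Tsallis weights and the classical lower bound

Fix $\eta>0$. Let $x$ be a positive probability vector on a finite set $C$, and let $g\in[0,\infty)^C$. The *Tsallis update* of $x$ by $g$ is the positive probability vector $y$ given by
$$y_i^{-1/2}=x_i^{-1/2}+\eta(g_i-\nu),\qquad i\in C.$$
The normalizing constant $\nu$ exists and is unique, because $\sum_i y_i$ increases continuously from $0$ to $\infty$ over the values of $\nu$ that keep every right-hand side positive. For $j\in C$, define
$$\Psi_j(x)=\frac1\eta\Big(x_j^{-1/2}+\sum_{i\in C}\sqrt{x_i}\Big).$$
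The following is the usual one-step inequality of mirror descent. A proof is in Appendix A.

**Proposition 1.** *For every $j\in C$,*
$$\langle x,g\rangle-g_j\le\Psi_j(x)-\Psi_j(y)+\eta\sum_{i\in C}x_i^{3/2}g_i^2 .$$

We also use the standard lower bound for a fixed set of arms.

**Proposition 2** (Auer et al., 2002, Theorem 5.1). *For $q\ge2$ arms and $L\ge1$ rounds, there is a distribution over loss sequences under which every algorithm has expected regret at least $\frac1{20}\min\{L,\sqrt{qL}\}$ against the best arm in hindsight.*

## 4. Arriving arms and ladder times: the "credit trick"

Exp3.S keeps a small weight on every arm, and pays a logarithm while the weight of an improving arm grows back. We instead let each neglected arm gamble with an occasional unit of credit. A failed attempt costs only that unit, and a successful one earns enough to pay for a weight of order $1/K$.

### 4.1 Credits against a fixed sequence

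Fix numbers $d_1,\dots,d_n\in[-1,1]$, with partial sums $D_0=0,D_1,\dots,D_n$. Let $h\ge1$, and let the *tokens* $\zeta_1,\dots,\zeta_n$ be independent Bernoulli variables of mean $1/h$. Starting from any $w_0\ge0$, a credit evolves by
$$w_s=w_{s-1}+\zeta_s+d_s\mathbf 1\{w_{s-1}+\zeta_s\ge1\}. \tag{4}$$
Let $\tau$ be the first $s\ge1$ with $w_s\ge h$, and let $\tau=n$ if there is none. The credit ignores many increments, but it still reaches $h$ before the full sum becomes large.

**Lemma 3.** $\mathbb E D_\tau\le2h$.

**Proof.** We show that, for every integer $u\ge0$,
$$\mathbb P(D_\tau>h+u)\le(1-1/h)^{u+1}. \tag{5}$$
Summing over $u$ then gives $\mathbb E(D_\tau-h)_+\le h-1$.

If no partial sum exceeds $h+u$, there is nothing to prove. Otherwise, let $s^*$ be the first index with $D_{s^*}>h+u$. The event in (5) implies $\tau\ge s^*$. We also have $D_{s^*-1}>h+u-1\ge u$.

For $v=0,\dots,u$, define the ladder time $r_v$ as the last index $r<s^*$ with $D_r\le v$. These indices are deterministic and at most $s^*-2$. They are distinct, because $D_{r_v+1}\le v+1$.

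Suppose that $\zeta_{r_v+1}=1$ for some $v$. For $r_v<s<s^*$ we have $D_s>D_{r_v}$, so induction in (4) gives
$$w_s\ge1+D_s-D_{r_v}\ge1 .$$
In particular $w_{s^*-1}>h+u-v\ge h$, and hence $\tau<s^*$. The event in (5) therefore requires $u+1$ specified tokens to vanish. ∎

### 4.2 Application to changing sets of arms: CreditINF

We add a virtual arm $0$, which in round $t$ stands for the awake arm of smallest index and has the same loss. The algorithm maintains a *panel* of arms, always containing $0$, with positive weights that sum to one. To *dismiss* a member is to remove it and add its weight to that of arm $0$. Each arm $i\ge 1$ also has a credit $w_i\ge0$.

> **Algorithm 1: CreditINF**
>
> **Parameters:** $h\ge1$, $\ \beta=1/(36K)$, $\ \eta=1/(2h\sqrt K)$.
>
> **Initialization:** the panel is $\{0\}$ and all credits are $0$.
>
> For $t=1,2,\dots$:
>
> 1. Receive $A_t$. Dismiss every member $i\ne0$ that is asleep, and set the credit of every sleeping arm to $0$. Call the resulting panel $C_t$ and its weights $x_t$.
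> 2. Draw $J_t\sim x_t$. Independently draw $U_t$, equal to $0$ with probability $1/2$, to each $i\in A_t$ with probability $1/(2K)$, and to a blank symbol otherwise.
> 3. If $U_t=0$, play $J_t$ and apply the Tsallis update with $g_{i,t}=2\ell_{i,t}\mathbf 1\{J_t=i\}/x_{i,t}$.
> 4. If $U_t=i\in A_t\setminus C_t$, do the following in order.
>    - *Token.* Add $1$ to $w_i$ with probability $1/h$.
>    - *Duel.* If $w_i\ge1$, toss a fair coin. On heads, play $i$ and subtract its loss from $w_i$. On tails, play $J_t$ and add its loss to $w_i$. If instead $w_i<1$, just play $J_t$.
>    - *Admission.* If $w_i\ge h$, multiply all weights by $1-\beta$, add $i$ to the panel with weight $\beta$, and set $w_i=0$.
> 5. For any other value of $U_t$, play $J_t$.
> 6. Call the current weights $y_t$. Dismiss every member $i\ne0$ with $y_{i,t}<\beta/4$.

The algorithm stores $O(K)$ numbers. A round takes $O(K)$ operations, plus at most one solution of the scalar equation for $\nu$.

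**Theorem 4.** *CreditINF satisfies (1) for every interval $\mathcal I$ and every arm $j$ that is awake throughout $\mathcal I$.*

**Proof.** We generate the run from independent seeds. The seeds of round $t$ are $U_t$, a uniform variable that produces $J_t$ from $x_t$, a fair coin, and one token $\zeta_{i,t}$ for each arm $i$. Let $\mathcal F_t$ be generated by the seeds of rounds $1,\dots,t$. Then $C_t$ and $x_t$ are $\mathcal F_{t-1}$-measurable.

Write $\bar\ell_t=\sum_{i\in C_t}x_{i,t}\ell_{i,t}$ for the loss of the panel. Let $a_t$ be the indicator that some arm is admitted in round $t$, and put $a=\mathbb E\sum_{t\in\mathcal I}a_t$. Split $\mathcal I$ into maximal *inside periods*, on which $j\in C_t$, and maximal *outside periods*, on which $j\notin C_t$. Let $Q$ be the number of outside periods.

*The learner against the panel.* Let $G_t$ be the change in credit caused by the coin toss of round $t$, with $G_t=0$ if there is no toss. Given $J_t$, and given that a toss takes place for arm $i$, both $\ell_{I_t,t}-\ell_{J_t,t}$ and $-G_t$ have mean $(\ell_{i,t}-\ell_{J_t,t})/2$. Without a toss both vanish. Hence $\mathbb E(\ell_{I_t,t}-\bar\ell_t)=-\mathbb E G_t$.

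The total credit is at most $Kh$ at the start of $\mathcal I$, and it is never negative. Tokens add at most $1/(2h)$ per round in expectation. Each admission removes at least $h$, and departures can only remove credit. Therefore
$$\mathbb E\sum_{t\in\mathcal I}(\ell_{I_t,t}-\bar\ell_t)\le Kh+\frac{|\mathcal I|}{2h}-ha. \tag{6}$$

*Outside periods.* Whether or not the coin of round $t$ is used, define
$$d_t=\mathbf 1\{U_t=j\}\big(\ell_{J_t,t}\mathbf 1\{\text{tails}\}-\ell_{j,t}\mathbf 1\{\text{heads}\}\big).$$
Then $\mathbb E[d_t\mid\mathcal F_{t-1}]=(\bar\ell_t-\ell_{j,t})/(4K)$.

The event that an outside period starts at a given round $\theta$ belongs to $\mathcal F_{\theta-1}$. On this event, consider a second run that starts from the same state at round $\theta$ and uses the same seeds, but never admits $j$. In that run, steps 2–6 of a round with $U_t=j$ change no state variable except $w_j$, and no other round uses $w_j$. So its variables $J_t$ and $d_t$ do not depend on the tokens $(\zeta_{j,t})_{t\ge\theta}$.

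Condition on all seeds except these tokens. The rounds $t\ge\theta$ of $\mathcal I$ with $U_t=j$ are now fixed, and so are their increments $d_t$ in the second run. Along these rounds, $w_j$ follows (4). The two runs agree until $j$ is admitted, and the period ends at that admission or at the end of $\mathcal I$. By Lemma 3, the sum of $d_t$ over the period has conditional mean at most $2h$.

We sum over $\theta$, and use that $\{j\notin C_t\}\in\mathcal F_{t-1}$, to get
$$\mathbb E\sum_{t\in\mathcal I:\,j\notin C_t}(\bar\ell_t-\ell_{j,t})=4K\,\mathbb E\sum_{t\in\mathcal I:\,j\notin C_t}d_t\le8Kh\,\mathbb EQ. \tag{7}$$

*Inside periods.* Set $g_t=0$ when $U_t\ne0$. For $i\in C_t$, the conditional mean of $g_{i,t}$ given $\mathcal F_{t-1}$ is then $\ell_{i,t}$. Since $|C_t|\le K+1$, the quantity $V_t=\eta\sum_i x_{i,t}^{3/2}g_{i,t}^2$ satisfies
$$\mathbb E[V_t\mid\mathcal F_{t-1}]\le2\eta\sum_{i\in C_t}\sqrt{x_{i,t}}\le2\eta\sqrt{K+1}\le\frac3{2h}.$$

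If $j\in C_t$, then $x_{j,t}\ge\beta/4$. As $(1-\beta)^{-1/2}\le1+\beta$, the admission of another arm increases $\Psi_j$ by at most
$$\frac{\beta x_{j,t}^{-1/2}+\sqrt\beta}{\eta}\le\frac{3\sqrt\beta}{\eta}=h .$$
Together with Proposition 1, this gives
$$\langle x_t,g_t\rangle-g_{j,t}\le\Psi_j(x_t)-\Psi_j(y_t)+V_t+ha_t .$$

Dismissing another arm does not increase $\Psi_j$, because the square root is subadditive. So over an inside period $[r,s]$, the potential differences sum to at most
$$\Psi_j(x_r)-\Psi_j(y_s)\le2h\sqrt K\big(x_{j,r}^{-1/2}-y_{j,s}^{-1/2}+\sqrt K\big).$$
Here we used that the square roots of the weights always sum to a number in $[1,\sqrt{K+1}]$.

Since $x_{j,r}^{-1/2}\le12\sqrt K$, this bound is always at most $26Kh$. If the period lies between two outside periods, then $x_{j,r}=\beta$ and $y_{j,s}<\beta/4$, and the bound is at most $2Kh(6-12+1)=-10Kh$. There are $(Q-1)_+$ inside periods of this kind and at most two others. Hence
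$$\mathbb E\sum_{t\in\mathcal I:\,j\in C_t}(\bar\ell_t-\ell_{j,t})\le52Kh-10Kh\,\mathbb E(Q-1)_++\frac{3|\mathcal I|}{2h}+ha. \tag{8}$$

Now add (6), (7) and (8). The terms $ha$ cancel, and $8Q-10(Q-1)_+\le8$. This proves (1). ∎

### 4.3 Regret against sequences and rankings

**Corollary 5.** *With $h=\max\{1,\sqrt{T/(30(k+1)K)}\}$, CreditINF satisfies (2). For mortal arms, the choice $k=0$ gives regret at most $23\sqrt{KT}$ against every arm over its lifetime. The choice $k=2n-1$ gives regret at most $33\sqrt{nKT}$ against every ranking that plays at most $n$ distinct arms.*

**Proof.** If $T<30(k+1)K$, the trivial bound $T$ suffices. Otherwise, sum (1) over the at most $k+1$ intervals on which the benchmark is constant. This gives
$$61(k+1)Kh+2T/h\le23\sqrt{(k+1)KT}.$$

It remains to count the shifts of a ranking when the arms are mortal. Suppose that it moves from $i$ to $i'$ at round $t$. If $i'$ ranks above $i$, then $i'$ has just arrived. Otherwise $i$ has just died. Each arm played thus accounts for at most two shifts, and the arrival of the first arm played accounts for none. So there are at most $2n-1$ shifts. ∎

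**Remark 1.** For $n=N$, the order $\sqrt{NKT}$ can also be reached by restarting an optimal anytime bandit algorithm at every arrival and death. Restarting pays for all changes of availability, whereas Corollary 5 pays only for the arms that the benchmark uses.

## 5. Returning arms and merge sort: the "screening trick"

A ranking can use an arm that comes and goes as a screen, playing a second arm only while the first is asleep. The second arm may be good in exactly those rounds and neutral on average. The learner then has to test each candidate arm against many possible screens.

### 5.1 One phase: generic result

A phase has $L$ rounds, $m$ *candidates* and $m$ *screens*. Candidates are always awake. Screen $b$ is asleep in round $t$ if $X_{b,t}=1$ and awake if $X_{b,t}=-1$, where the $X_{b,t}$ are independent uniform signs.

A screen $b^*$ and a candidate $a^*$ are drawn uniformly and independently. Given these and the signs, the losses are independent Bernoulli variables. The loss of $a^*$ has mean $(1-\varepsilon X_{b^*,t})/2$, and all other losses have mean $1/2$.

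**Lemma 6.** *Let $m\ge256$, $\kappa=m\log m/128$ and $\varepsilon=\min\{1,\sqrt{\kappa/L}\}$. Every learner has expected regret at least $\frac1{12}\min\{L,\sqrt{\kappa L}\}$ against a ranking that places $b^*$ first and $a^*$ second among these $2m$ arms.*

**Proof.** Let $n_a$ be the number of plays of candidate $a$. The expected loss of the ranking is $L/2-\varepsilon L/4$, and that of the learner is at least $L/2-\varepsilon\,\mathbb En_{a^*}/2$. So it suffices to prove that $\mathbb En_{a^*}\le L/3$.

Put $\lambda=16L/m$ and $u=\varepsilon^2\lambda$, so that $u\le\frac18\log m$. Let $\mathbb P_a$ be the law of the signs, plays and observations given $a^*=a$. Let $\mathbb P_0$ be their law when all losses are fair coins.

Fix $a$. Let $e_t$ be the indicator that $I_t=a$ and that $a$ is played at most $\lambda$ times in rounds $1,\dots,t$. With $Y_t=1-2\ell_{I_t,t}$, define
$$M_{b,t}=\prod_{s\le t}(1+\varepsilon e_sX_{b,s}Y_s),\qquad Z_t=\frac1m\sum_bM_{b,t}.$$
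Under $\mathbb P_0$, the sign $Y_t$ is uniform given the past, the current signs and $I_t$. So $Z_t$ is a martingale of mean one. On the event $\{n_a\le\lambda\}$, the variable $Z_L$ equals the density of $\mathbb P_a$ with respect to $\mathbb P_0$. Hence
$$\mathbb P_a(n_a>\lambda)\le\mathbb P_0(n_a>\lambda)+\tfrac12\mathbb E_0|Z_L-1|. \tag{9}$$

We have $Z_t-Z_{t-1}=\varepsilon e_tY_tW_t$, where $W_t=\frac1m\sum_bM_{b,t-1}X_{b,t}$. The learner sees the signs before it plays, so $e_t$ may depend on $W_t$. We separate the two by the Cauchy–Schwarz inequality, using $\sum_te_t\le\lambda$:
$$\mathbb E_0(Z_L-1)^2=\varepsilon^2\,\mathbb E_0\sum_te_tW_t^2\le\varepsilon^2\sqrt\lambda\,\Big(\sum_t\mathbb E_0W_t^4\Big)^{1/2}.$$

For a uniform sign $\xi$, we have $\mathbb E(1+\varepsilon\xi)^4=1+6\varepsilon^2+\varepsilon^4\le\exp(6\varepsilon^2)$. So $M_{b,t}^4\exp(-6\varepsilon^2\sum_{s\le t}e_s)$ is a supermartingale under $\mathbb P_0$, and $\mathbb E_0M_{b,t}^4\le\exp(6u)$. The signs of round $t$ are independent of the past, which gives
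$$\mathbb E_0W_t^4\le\frac3{m^4}\,\mathbb E_0\Big(\sum_bM_{b,t-1}^2\Big)^2\le\frac{3\exp(6u)}{m^2}.$$
Using $L=m\lambda/16$, $u\le\exp(u-1)$ and $\exp(4u)\le\sqrt m$, we obtain
$$\mathbb E_0(Z_L-1)^2\le\frac{\sqrt3\,u\exp(3u)}{4\sqrt m}\le\frac{\sqrt3}{4e}<0.16 .$$
The last term of (9) is therefore at most $1/5$.

At most $m/16$ candidates can have $n_a>\lambda$. Averaging (9) over $a$ thus gives $\mathbb P(n_{a^*}>\lambda)\le\frac1{16}+\frac15$. Since $\lambda\le L/16$,
$$\mathbb En_{a^*}\le\Big(\frac1{16}+\frac1{16}+\frac15\Big)L<\frac L3. \qquad ∎$$

### 5.2 Combining phases under a single ranking

Retiring $b^*$ and $a^*$ after each phase would give of order $N$ phases, and hence only a factor $\log K$. To obtain $\log N$, we reuse the arms.

**Lemma 7.** *Let $m\ge1$ and $N\ge4m$. There is a procedure with a fixed number*
$$P\ge\frac{N\log N}{16\log(4m)}$$
*of steps and the following property. At each step, it names $2m$ distinct arms and receives as answer an ordered pair of two of them. Whatever the answers are, there is a single ranking in which, for every step, the answer comes first and second among the arms named.*

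**Proof.** Let $D=\lfloor\log_{4m}N\rfloor\ge1$, and let $N'\ge N/2$ be the largest multiple of $(4m)^D$ that is at most $N$. Start with $N'$ queues of one arm each. At each of $D$ levels, split the queues into groups of $4m$ and merge each group into one queue.

To merge $4m$ queues of length $s$, perform $ms$ steps. Before each step, fewer than $2ms$ arms have been removed, so at least $2m$ queues are nonempty. Name the heads of $2m$ of them. Move the two arms of the answer, in order, to the end of the output queue. After the last step, append what remains of the input queues, one after another.

In the output, each answer precedes the other arms named with it. Merging preserves the order of every input queue, so these relations persist at later levels. The final queues, followed by the unused arms, give the ranking. Each level has $N'/4$ steps, and $D\ge\log N/(2\log(4m))$. ∎

**Theorem 8.** *There is a universal constant $c>0$ such that, for all $2\le K\le N$ and $T\ge1$, the minimax ranking regret lies between*
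$$c\min\{T,\sqrt{NKT\log N}\}\qquad\text{and}\qquad\min\{T,\sqrt{2NKT\log N}\}.$$

**Proof.** The upper bound is known. With $K$ actions and $M$ experts, Exp4 has regret at most $\sqrt{2KT\log M}$ (Bubeck and Cesa-Bianchi, 2012, Theorem 4.2). Number the awake arms afresh in each round, and take the $N!$ rankings as experts.

For the lower bound, we distinguish three cases.

- If $K\ge1024$, apply Lemma 7 with $m=\lfloor K/4\rfloor$. At each step, run a fresh phase of Lemma 6 on the arms named, with the first $m$ as screens. Answer $(b^*,a^*)$. Here $\kappa=m\log m/128$.
- If $K<1024$ and $N\ge4$, apply Lemma 7 with $m=1$. At each step, keep the two arms named awake, and draw fresh losses from Proposition 2. Answer with the better arm in hindsight first. Put $\kappa=2$.
- If $N\le3$, use one such two-armed phase, with $P=1$ and $\kappa=2$.

In every case $\kappa\ge1$ and $\kappa P\ge c'NK\log N$, for a universal constant $c'>0$.

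Run the first $P'=\min\{P,T\}$ phases, each of length $L=\lfloor T/P'\rfloor\ge T/(2P')$. Answer any remaining steps arbitrarily, and give zero losses in any remaining rounds. The answers do not depend on the learner, so the whole sequence can be drawn before the game.

Given the earlier phases, the learner faces a fresh copy of the one-phase problem. The ranking from Lemma 7 agrees with the benchmark of every phase. So the expected regret against it is at least
$$\frac{P'}{20}\min\{L,\sqrt{\kappa L}\}\ge\frac1{40}\min\{T,\sqrt{\kappa P'T}\}=\frac1{40}\min\{T,\sqrt{\kappa PT}\}, \tag{10}$$
where the equality uses $\kappa\ge1$. Some fixed sequence of awake sets and losses therefore has at least this ranking regret. ∎

**Conclusion.** We determined the minimax ranking regret of sleeping bandits for all $N$, $K$ and $T$, and found that allowing arms to return costs a factor $\sqrt{\log N}$ over long horizons. For mortal arms, and for sequences with few shifts, one efficient algorithm attains the optimal rate. Its tuning uses $K$, $T$ and the complexity of the benchmark. We do not know whether regret $O(\sqrt{KT})$ against each single arm remains achievable when that arm may return arbitrarily often.

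## Appendix A. Proof of Proposition 1

Write $p_i=\sqrt{x_i}$ and $q_i=\sqrt{y_i}$, so that $\eta(g_i-\nu)=1/q_i-1/p_i$. Since $\sum_iq_i^2=1$, substitution gives
$$\langle y,g\rangle-g_j=\Psi_j(x)-\Psi_j(y)-\sum_i\frac{(p_i-q_i)^2}{\eta p_i}.$$
Since $g_i\ge0$, we also have
$$(x_i-y_i)g_i\le2p_i(p_i-q_i)g_i\le\frac{(p_i-q_i)^2}{\eta p_i}+\eta p_i^3g_i^2 .$$
Sum this over $i$ and add it to the first identity. ∎

## Appendix B. Optimality and the role of obliviousness

**Single arms and sequences.** Proposition 2 gives the lower bound $\frac1{20}\min\{T,\sqrt{KT}\}$ against single arms. Concatenating $\min\{k+1,T\}$ independent copies, as in (10), gives $\frac1{40}\min\{T,\sqrt{(k+1)KT}\}$ against sequences with at most $k$ shifts.

**Rankings of mortal arms.** We use the phases of Kleinberg et al. (2010). Keep $q=\max\{2,\lceil K/2\rceil\}$ arms awake, and draw the losses of each phase from Proposition 2. Between phases, the best arm in hindsight dies and a new arm replaces it. There are enough arms for $P=N-q+1\ge N/2$ phases. The ranking that lists the winners in chronological order plays the winner of every phase. Inequality (10) with $\kappa=q$ now gives a lower bound of order $\min\{T,\sqrt{NKT}\}$. Together with Corollary 5, this proves the second line of (3).

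**Adaptive adversaries.** An adaptive adversary may choose the losses at random, as a function of the past plays and losses. The next result shows that no analysis valid against such an adversary can prove (1).

**Proposition 9.** *Let two arms be always awake, and let $T$ be large enough. Suppose that an algorithm has expected regret at most $B$ against each arm on each interval, for every adaptive adversary. Then $B\ge\sqrt{T\log T}/180$.*

**Proof.** Put $\varepsilon=\sqrt{(\log T)/T}$. Draw a sequence $j^T$ in which $j_1$ is uniform and the arm flips independently with probability $1/T$ between consecutive rounds.

We define the losses recursively. Given the plays and observations before round $t$, let $o_t$ be the less likely value of $j_t$, with ties broken by index. Let $p_t\le1/2$ be its posterior probability, and put $\gamma_t=\min\{1/2,\varepsilon/p_t\}$. The loss of $o_t$ is Bernoulli, with mean $(1-\gamma_t)/2$ if $j_t=o_t$ and $(1+\gamma_t)/2$ otherwise. The other arm has loss $1/2$.

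For each fixed $j^T$, this is an adaptive adversary. The sequence $j^T$ has at most two constant pieces on average, so the expected regret $R$ against it satisfies $R\le2B$.

Condition on the past and on $I_t$. Let $r_t$ be the expected regret of round $t$, and let $\iota_t$ be the mutual information between $j_t$ and the observed loss. If $I_t\ne o_t$, then $r_t=p_t\gamma_t/2$ and $\iota_t=0$. If $I_t=o_t$, then $r_t=(1-p_t)\gamma_t/2$. In that case the mean loss lies in $[1/4,3/4]$, and bounding relative entropy by the $\chi^2$ divergence gives $\iota_t\le\frac{16}3p_t(1-p_t)\gamma_t^2$. In both cases,
$$\iota_t\le11\varepsilon r_t\qquad\text{and}\qquad r_t\ge\tfrac\varepsilon2\mathbf 1\{p_t>2\varepsilon\}. \tag{11}$$

Let $H$ be the binary entropy, and let $p_t^+\le1/2$ be the smaller posterior probability for $j_t$ after round $t$. Then
$$\mathbb E\iota_t=\mathbb E[H(p_t)-H(p_t^+)],\qquad p_{t+1}=p_t^++\frac{1-2p_t^+}{T}.$$
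In particular $H(p_{t+1})\ge H(p_t^+)$. If moreover $p_{t+1}\le2\varepsilon$, then concavity gives, for large $T$,
$$H(p_{t+1})-H(p_t^+)\ge\frac1{2T}\log\frac1{4\varepsilon}\ge\frac{\varepsilon^2}8 .$$

Let $n$ be the expected number of rounds with $p_t\le2\varepsilon$. Since $p_1=1/2$ has maximal entropy, telescoping yields $\sum_t\mathbb E\iota_t\ge n\varepsilon^2/8$. By (11), we have $88R\ge n\varepsilon$ and $2R\ge(T-n)\varepsilon$. Adding these gives $R\ge\varepsilon T/90$, and the claim follows from $R\le 2B$. ∎
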